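# Local Minimizers of a Class of Quadratic Programs with Linear Complementarity Constraints and Few Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many local minimizers a strictly convex quadratic function can have subject to $Ay+D\max(0,y)=Nu$ and linear constraints on $u$. Here $A$ is symmetric positive definite, $D$ is positive diagonal, the state $y$ has $n$ components and the control $u$ has $m$. If $A$ is a Stieltjes matrix and $m\le2$, there are at most $2n$, and the problem is solvable in polynomial time. If $A$ is tridiagonal and $3\le m\le n/13$, the largest possible number is $\exp(\Theta(m\log^2(n/m)))$, which is $n^{\Theta(\log n)}$ for three controls. The lower bound holds for the one-dimensional discrete Laplacian and any constant $D$, with suitable $N$ and targets. For the five-point Laplacian and suitable nonconstant $D$, three controls can give $2^{\Omega(\sqrt n)}$ local minimizers, and finding one is NP-hard.

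**Key words:** Complementarity constraints, local minimizers, Stieltjes matrices, parametric complexity, nonsmooth optimal control.

## 1 Introduction

The subject of this paper is the problem

$$
\begin{array}{ll}
\min & f(y,u):=\frac12(y-y_d)^TH(y-y_d)+\frac\alpha2(u-u_d)^TM(u-u_d)\\
\text{s.t.} & Ay+D\max(0,y)=Nu,\qquad Bu\le b,
\end{array}\tag{1.1}
$$

where $y\in R^n$, $u\in R^m$, $\alpha>0$, the matrices $H,M,A,D$ are symmetric positive definite, and $D$ is diagonal. The constraint $Bu\le b$ may be absent. The state equation says that $Nu-Ay$ and $Nu-Ay-Dy$ are nonnegative and complementary. When $A$ is a discrete Laplacian, it describes a string or a membrane partly covered by water, with $m$ adjustable loads [4, 5].

Chen and Ye [4] characterize the local minimizers of (1.1) as the P-stationary points. They show that all of these are M-stationary, and give a sign condition under which an M-stationary point is globally optimal. Without that condition, the evident bound on the number of local minimizers is $2^n$, one for each sign pattern of $y$. But the states form a set of dimension at most $m$. If they depended linearly on $u$, they would have only polynomially many sign patterns for fixed $m$. This suggests a question: *does a small number of controls force a small number of local minimizers?*

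For general parametric programs the answer is negative. One parameter can produce exponentially many pieces in a linear or convex quadratic program [10, 14]. Sugishita and Carvalho [18] prove that bilevel linear programming is NP-complete with one upper-level variable, although a local solution can then be found in polynomial time. Li, Liu and You [11] prove that Lipschitz constants of one-parameter quadratic programs are hard to approximate.

These results do not settle the question for a Laplacian. If $A$ is a Stieltjes matrix, every $y_i$ is a concave function of $u$, so a line in control space meets at most $2n+1$ sets of positive nodes. The constructions just cited, which place exponentially many pieces on a line, are therefore unavailable. The closest result we know under such a sign restriction is that of Allman, Lo and McCormick [2], who find exponentially many minimum cuts in a monotone two-parameter network.

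We obtain the following answers.

1. For Stieltjes $A$ and $m\le2$ there are at most $2n$ local minimizers (Theorem 2.1). This is a short consequence of classical facts.
2. For tridiagonal $A$ and $m\le n$ there are at most $\exp(Cm\log^2(2n/m))$, and (1.1) can be solved globally in that many steps times a polynomial (Theorem 3.1).
3. For $3\le m\le n/13$ this bound is sharp up to the constant $C$, even when $A=\mathrm{tridiag}(-1,2,-1)$, $D=\kappa I$, and $\kappa,H,M,\alpha$ are prescribed (Theorem 4.1).
4. For the five-point Laplacian with nonconstant $D$, three controls can give $2^{(\sqrt n-5)/2}$ local minimizers. Recognizing a local minimizer is coNP-complete, and finding one is NP-hard (Theorem 5.1).

The order $n^{\Theta(\log n)}$ is familiar from the bounds of Gusfield and Carstensen for parametric shortest paths; see [13]. Our upper bound uses a principle of Mulmuley [12], that a few rounds of sign tests allow only a few outcomes. Our lower bound is recursive, like the one in [13], but the matrix is fixed and the recursion is carried by compactly supported solutions of the state equation. In Section 5, geometric scaling is used to suppress feedback in a circuit, an idea found in [8, 18]. Hardness of local minimization when the number of degrees of freedom is unbounded is known from [1, 15].

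We use the following notation. Put $y^+=\max(0,y)$ and $\mathcal J(y)=\{i: y_i>0\}$. For $J\subseteq\{1,\dots,n\}$, $E_J$ is the diagonal matrix with ones at the indices in $J$ and zeros elsewhere. A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries; its inverse is nonnegative [6]. By strong monotonicity the state equation has a unique solution $y(u)$, which is continuous and positively homogeneous. Complexity statements refer to rational data written in binary. In that model convex quadratic programs are solvable in polynomial time [17].

## 2 Local minimizers and the case of two controls

This section contains the two devices by which we count local minimizers, and the result for $m\le 2$. The feasible set of (1.1) is the union of the polyhedra

$$
\mathcal F_J=\{(y,u): (A+DE_J)y=Nu,\ y_i\ge0\ (i\in J),\ y_i\le0\ (i\notin J),\ Bu\le b\}.
$$

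**Lemma 2.1** *If $P$ of the polyhedra $\mathcal F_J$ cover the feasible set, then (1.1) has at most $P$ local minimizers. Given these polyhedra, (1.1) reduces to $P$ convex quadratic programs.*

**Proof:** A local minimizer that lies in $\mathcal F_J$ is the unique minimizer of the strictly convex function $f$ on $\mathcal F_J$. ∎

**Theorem 2.1** *Let $A$ be a Stieltjes matrix and $m\le2$. Then (1.1) has at most $2n$ local minimizers and can be solved globally in polynomial time.*

**Proof:** For every $J$ we have $E_Jy\le y^+$, hence $(A+DE_J)y(u)\le Nu$. Equality holds for $J=\mathcal J(y(u))$. Since $(A+DE_J)^{-1}\ge0$,

$$
y(u)=\min_J\,(A+DE_J)^{-1}Nu\quad\text{componentwise}.\tag{2.1}
$$

For $m=1$, two polyhedra suffice by homogeneity. Let $m=2$. By (2.1), $\{u:y_i(u)>0\}$ is an open convex cone that omits the origin, so its boundary consists of at most two rays. These rays divide the plane into at most $2n$ open sectors, on each of which $\mathcal J(y(u))$ is constant. The corresponding closed polyhedra cover the feasible set, and Lemma 2.1 gives the bound.

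To find a cover, restrict $\sum_iy_i(u)$ to a side of the square $\|u\|_\infty=1$. By (2.1) it is a minimum of affine functions indexed by $J$, and it has $O(n)$ pieces. An evaluation of $y(u)$ is a convex quadratic program and returns a minimizing $J$. The line intersection method of Eisner and Severance [7] thus finds, in $O(n)$ evaluations, a minimizing $J$ for every piece. If $J$ minimizes the sum at $u$, then (2.1) gives $y(u)=(A+DE_J)^{-1}Nu$, so $E_Jy(u)=y(u)^+$. Hence the sets found give a cover. ∎

For lower bounds we use the fact that $|y_i|$ is a linear function of $(y,u)$ on the feasible set. The targets can therefore produce an exact penalty.

**Lemma 2.2** *Let $b=0$, $c\in R^n_+$ and $\rho(u)=\sum_ic_i|y_i(u)|$. Put*

$$
\Omega=\{p\in R^{m-1}: B(p,1)\le0,\ \rho(p,1)<1\},
$$

*and choose*

$$
y_d=H^{-1}(c+2AD^{-1}c),\qquad u_d=(\alpha M)^{-1}(e_m-2N^TD^{-1}c).
$$

*Then (1.1) has at least as many local minimizers as $\Omega$ has connected components. If $\Omega=\emptyset$, the origin is the only local minimizer. Otherwise the origin is not a local minimizer.*

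**Proof:** On the feasible set $|y|=2D^{-1}(Nu-Ay)-y$. So, up to a constant, the objective is

$$
F(u)=F_0(u)+\rho(u)-u_m,\qquad F_0(u)=\tfrac12y(u)^THy(u)+\tfrac\alpha2u^TMu,
$$

on the cone $U=\{u:Bu\le0\}$. The functions $F_0$ and $\rho$ are positively homogeneous of degrees two and one.

The set $O=\{u\in U:F(u)<0\}$ is bounded and relatively open, and $u_m>0$ on it. The minimum of $F$ over the closure of a component of $O$ is negative. It is therefore attained in that component, at a local minimizer.

For $p\in\Omega$ we have $F(t(p,1))<0$ for all small $t>0$. Hence $u\mapsto(u_1,\dots,u_{m-1})/u_m$ maps $O$ continuously onto $\Omega$, which proves the first claim. The same inequality proves the last claim. If $\Omega=\emptyset$, then $\rho(u)\ge u_m$ on $U$, and $F$ is strictly increasing along every ray of $U$. ∎

## 3 Tridiagonal matrices

Throughout this section $A$ is tridiagonal, with no condition on the signs of its entries. Let $I=\{i_0,\dots,i_1\}$ be an interval of $\ell$ indices. Denote by $S_I(u)$ the family of sets $\{i\in I:y_i>0\}$, where $y\in R^I$ ranges over the vectors satisfying the rows $i_0<i<i_1$ of the state equation. Nothing is required in the two end rows.

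**Lemma 3.1** *For every $u$, $|S_I(u)|\le2\ell^2$. For every $J\subseteq I$, the condition $J\in S_I(u)$ is equivalent to a system of at most $\ell^4$ weak or strict homogeneous linear inequalities in $u$, computable in polynomial time.*

**Proof:** Choose a diagonal matrix $S$ with entries $\pm1$ such that $SAS$ is a Stieltjes matrix. Suppose that $S_I(u)$ shatters three indices $i<j<k$, that is, its members cut out all eight subsets of $\{i,j,k\}$. Then there are admissible vectors $y,y'$ such that $z=S(y-y')$ satisfies $z_i<0$, $z_j>0$ and $z_k<0$.

Write $y^+-y'^+=\Theta(y-y')$ with $\Theta\ge0$ diagonal. The rows $i+1,\dots,k-1$ of $S(A+D\Theta)Sz=0$ form a Stieltjes system for $z_{i+1},\dots,z_{k-1}$ with nonpositive right-hand side. Hence $z_j\le0$, a contradiction. By the Sauer–Shelah lemma [16], a family that shatters no three indices has at most $1+\ell+\binom\ell2\le2\ell^2$ members.

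Next, $J\in S_I(u)$ if and only if, for some $s,t\in R$, the vector

$$
\big((A+DE_J)_{II}\big)^{-1}\big((Nu)_I+se_{i_0}+te_{i_1}\big)
$$

is positive on $J$ and nonpositive on $I\setminus J$. These are $\ell$ inequalities in $(u,s,t)$. Fourier–Motzkin elimination of $s$ and $t$ leaves at most $\ell^4$. ∎

**Theorem 3.1** *There is an absolute constant $C$ with the following property. If $A$ is tridiagonal and $m\le n$, then (1.1) has at most*

$$
P=\exp\big(Cm\log^2(2n/m)\big)
$$

*local minimizers. It can be solved globally in time $P$ times a polynomial in the input length.*

**Proof:** We use the standard bound for hyperplane arrangements: $q\ge m$ linear forms on $R^m$ take at most $\sum_{j\le m}2^j\binom qj\le(2eq/m)^m$ sign vectors in $\{-,0,+\}^q$. These vectors can be listed, at polynomial cost each, by adding one form at a time and using linear programming.

Put $\nu=n/m$ and $r_0=\lfloor\log_2\nu\rfloor$. For $0\le r\le r_0$, cut $\{1,\dots,n\}$ into consecutive intervals of length $\ell=2^r$, the last possibly shorter. Let $\Sigma_r(u)$ be the tuple of the families $S_I(u)$ for these intervals. We construct a list $\mathcal L_r$ of tuples that contains $\Sigma_r(u)$ for every $u$, and in which every family has at most $2\ell^2$ members. Since $\Sigma_0(u)$ does not depend on $u$, we start with $|\mathcal L_0|=1$.

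Fix a tuple in $\mathcal L_{r-1}$. An interval $I$ of level $r$ is the union of at most two intervals of level $r-1$. Call $J\subseteq I$ a *candidate* if its intersections with them belong to the corresponding families of the tuple. There are at most $\ell^4$ candidates for each of at most $2n/\ell$ intervals. By Lemma 3.1, their membership conditions involve at most $2n\ell^7\le2m\nu^8$ linear forms.

For each sign vector of these forms, retain the candidates whose inequalities hold. Add the resulting tuple to $\mathcal L_r$, unless one of its families has more than $2\ell^2$ members.

If the fixed tuple is $\Sigma_{r-1}(u)$, then every member of $S_I(u)$ is a candidate. The sign vector of $u$ then produces exactly $\Sigma_r(u)$. So $\mathcal L_r$ has the required properties, and

$$
|\mathcal L_r|\le(4e\nu^8)^m|\mathcal L_{r-1}|.
$$

At level $r_0$ there are at most $2m$ intervals, and $\mathcal J(y(u))\cap I\in S_I(u)$ for each of them. We obtain a list of at most

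$$
(4e\nu^8)^{mr_0}(2\nu^2)^{2m}
$$

sets that contains every $\mathcal J(y(u))$. Lemma 2.1 completes the proof. ∎

## 4 The one-dimensional Laplacian

We now show that Theorem 3.1 is sharp. Let $A=\mathrm{tridiag}(-1,2,-1)$ and $D=\kappa I$ with $\kappa>0$. After rescaling $N$, the choice $\kappa=h^2$ is the usual discretization of $-y''+\max(0,y)$.

A *block* of length $\ell$ consists of thresholds $\theta_i\ge0$ and linear loads $g_i(p)$, where $1\le i\le\ell$ and $p\in R^2$. Its *trajectories* are the sequences $w_0,\dots,w_{\ell+1}$ with

$$
-w_{i-1}+2w_i-w_{i+1}+\kappa(w_i-\theta_i)^+=g_i(p),\qquad1\le i\le\ell.\tag{4.1}
$$

Put $z_i=(w_i+w_{i+1},\,w_{i+1}-w_i)^T$ and

$$
\mathbf 1=\begin{pmatrix}1\\1\end{pmatrix},\quad
P_0=\begin{pmatrix}1&2\\0&1\end{pmatrix},\quad
P_1=P_0+\frac\kappa2\mathbf 1\mathbf 1^T,\quad
R=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$

Then (4.1) reads

$$
z_i=P_0z_{i-1}+\big(\kappa(w_i-\theta_i)^+-g_i(p)\big)\mathbf 1,\qquad w_i=\tfrac12\mathbf 1^Tz_{i-1}.
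$$

We say that the block *carries* the input $z_0$ to the output $z_\ell$. The derivative of one step is $P_0$ below the threshold and $P_1$ above it. Both matrices are nonnegative, have determinant one, and satisfy $RP_jR=P_j^{-1}$.

Blocks are concatenated by juxtaposition. If $X$ carries $z$ to $z'$, then the reversed block $X^{\rm rev}$ carries $Rz'$ to $Rz$. We call $X$ *symmetric* if $X=X^{\rm rev}$.

A symmetric block has a unique trajectory with $w_0=w_{\ell+1}=0$, and by uniqueness this trajectory is symmetric. Write $\eta_X(p)=w_1=w_\ell$ for its end value. Thus $\eta_X(p)=0$ exactly when $X$ carries $0$ to $0$. Such a zero is *regular* if $w_i\ne\theta_i$ for $1\le i\le\ell$.

**Lemma 4.1** *Let $p^*$ be a regular zero of $\eta_X$, where $X$ is symmetric. Then $\eta_X$ is affine near $p^*$. There are a matrix $Q$ and vectors $v>0$ and $\omega\ge0$, $\omega\neq0$, such that for $(p,z)$ near $(p^*,0)$ the block carries $z$ to*

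$$
Qz-\eta_X(p)v.\tag{4.2}
$$

*This output equals $Rz$ if and only if $\eta_X(p)=\omega^Tz$.*

**Proof:** Near $(p^*,0)$ no node changes its side of the threshold. Hence $\eta_X$ and the output are affine, and the derivative $Q$ of the output in $z$ is a palindromic product of the matrices $P_0,P_1$. The block carries $\eta_X\mathbf 1$ to $\eta_XR\mathbf 1$. This gives (4.2) with $v=(Q-R)\mathbf 1$. Since $Q\ge P_0^\ell$ entrywise, $Q-R\ge0$ and $v>0$.

Because the product is palindromic, $RQR=Q^{-1}$. Together with $\det Q=1$ this gives $Q_{11}=Q_{22}$, so

$$
\det(Q-R)=\det Q+Q_{11}-Q_{22}-1=0.
$$

Hence $Q-R=v\omega^T$ with $\omega\ge0$ and $\omega^T\mathbf 1=1$. The last assertion follows. ∎

A *crossing* of two symmetric blocks $X,Y$ is a common regular zero of $\eta_X$ and $\eta_Y$ at which their gradients are linearly independent. A crossing is an isolated common zero. The next lemma is the main step: it multiplies the number of crossings by an arbitrary factor, using only three copies of the old blocks.

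**Lemma 4.2** *Suppose that symmetric blocks $X,Y$ of length $\ell$ have at least $V$ crossings, and let $k\ge2$. Then there are symmetric blocks of length $3\ell+2k$ with at least $(k-1)V$ crossings.*

**Proof:** Let $G,G'$ be blocks of length $k$ with zero loads. At node $j$, one of them has threshold $\varepsilon\lambda^{2j}$ and the other has threshold $\varepsilon\lambda^{2j+1}$. The lower threshold belongs to $G$ when $j$ is odd, and to $G'$ when $j$ is even. We shall choose $\lambda$ large and then $\varepsilon>0$ small. Set

$$
X_1=X\,G\,Y\,G^{\rm rev}X,\qquad Y_1=X\,G'\,Y\,G'^{\,\rm rev}X.
$$

Fix one of the $V$ crossings $p^*$. Near it, use the affine coordinates $\tau=-\eta_X(p)$ and $\sigma=\eta_Y(p)$. Let $v$ be the vector of Lemma 4.1 for $X$, and let $\omega$ be the vector of that lemma for $Y$.

The block $X$ carries $0$ to $\tau v$. Suppose that $G$ and $G'$ carry $\tau v$ to $Z(\tau)$ and $Z'(\tau)$. If $\sigma=\omega^TZ(\tau)$ and all these quantities are small, then $Y$ carries $Z(\tau)$ to $RZ(\tau)$. By reversal, $G^{\rm rev}X$ carries this vector to $0$. The same holds for $G'$. So, near $p^*$,

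$$
\eta_{X_1}=0\ \text{ on }\ \sigma=\omega^TZ(\tau),\qquad
\eta_{Y_1}=0\ \text{ on }\ \sigma=\omega^TZ'(\tau).\tag{4.3}
$$

We show that these two curves cross $k-1$ times. Put $\Delta(\tau)=\omega^T(Z(\tau)-Z'(\tau))$ for $\tau\ge0$.

The value at node $j$ of $G$ or $G'$ is a continuous piecewise linear function of $\tau$ that vanishes at $0$. Its slopes have the form $\frac12\mathbf 1^TP_{i_{j-1}}\cdots P_{i_1}v>0$. They lie in an interval $[1/c_0,c_0]$ that does not depend on $\lambda$ or $\varepsilon$. A node with threshold $\theta$ therefore passes it exactly once, at some $\tau\in[\theta/c_0,c_0\theta]$. Let $t_j$ and $t_j'$ be these values for the lower and the higher threshold at node $j$. For $\lambda>c_0^2$,

$$
0<t_1<t_1'<t_2<t_2'<\dots<t_k<t_k'.
$$

Outside the intervals $[t_j,t_j']$, the same nodes are above threshold in $G$ and $G'$, so $\Delta$ has slope zero. On $(t_j,t_j')$ the two blocks differ only at node $j$. There the slope is $(-1)^{j-1}\gamma_j$, where

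$$
\gamma_j=\omega^TP_0^{k-j}(P_1-P_0)P_1^{j-1}v>0.
$$

Consequently

$$
\Delta(t_j')=\sum_{i\le j}(-1)^{i-1}\gamma_i(t_i'-t_i).
$$

The last term has modulus at least $\gamma_j\varepsilon(\lambda^{2j+1}/c_0-c_0\lambda^{2j})$, and the others are $O(\varepsilon\lambda^{2j-1})$. For large $\lambda$, the sign of $\Delta(t_j')$ is therefore $(-1)^{j-1}$. Since $\Delta(t_j)=\Delta(t_{j-1}')$, there is a zero $\tau_j\in(t_j,t_j')$ of $\Delta$ for each $j=2,\dots,k$. One $\lambda$ serves for all $V$ crossings.

With $\lambda$ fixed, $\tau_j$ and $Z(\tau_j),Z'(\tau_j)$ are $O(\varepsilon)$. For small $\varepsilon$, Lemma 4.1 thus applies to every copy of $X$ and $Y$, and no node in these copies is at its threshold. No node of $G$ or $G'$ is at its threshold either, because $\tau_j$ lies strictly between consecutive passage values. By (4.3), the points $(\tau,\sigma)=(\tau_j,\omega^TZ(\tau_j))$ are common regular zeros of $\eta_{X_1}$ and $\eta_{Y_1}$. Points that come from different crossings $p^*$ are distinct when $\varepsilon$ is small.

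It remains to check the gradients. At one of these points, vary $\sigma$ while keeping $\tau$ and the input $0$ fixed. By (4.2), the output of $Y$ changes at a nonzero rate, and the remaining steps multiply this change by invertible matrices. So the output of $X_1$ changes. Applying (4.2) to $X_1$ gives $\nabla\eta_{X_1}\ne0$, and likewise $\nabla\eta_{Y_1}\ne0$. These gradients are normal to the curves (4.3), whose slopes differ by $\pm\gamma_j$. Hence they are independent. ∎

**Theorem 4.1** *Let $A=\mathrm{tridiag}(-1,2,-1)$ and $D=\kappa I$. Let $\kappa,H,M,\alpha$ be given, and let there be no control constraint. Suppose that $m\ge3$, $r\ge1$ and*

$$
(m-1)\big(2(r+1)3^r+1\big)\le n.\tag{4.4}
$$

*Then there are $N,y_d,u_d$ for which (1.1) has at least $3^{qr(r+1)/2}$ local minimizers, where $q=\lfloor(m-1)/2\rfloor$.*

*In particular, for $3\le m\le n/13$ there can be $\exp(c_1m\log^2(n/m))$ local minimizers, with an absolute constant $c_1>0$. For $m=3$ there can be $n^{(1/2-o(1))\log_3n}$.*

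**Proof:** Start with two blocks of length one, with threshold $1$ and loads $p_1$ and $p_2$. They have a crossing at $p=0$. Apply Lemma 4.2 with $k=3^s+1$ for $s=1,\dots,r$. The lengths satisfy $\ell_s+1=3(\ell_{s-1}+1)+2\cdot3^s$. We obtain blocks $X,Y$ of length $2(r+1)3^r-1$ with at least $V=3^{r(r+1)/2}$ crossings.

Split $p\in R^{m-1}$ into $q$ pairs and, if $m$ is even, one further coordinate. Take a copy of $X$ and a copy of $Y$ for each pair. For the further coordinate, take a block of length one with that coordinate as its load. Arrange these $m-1$ blocks in a row, each followed by two *sensors*, that is, nodes with zero load and zero threshold. By (4.4) this uses at most $n$ nodes. Make all remaining nodes sensors.

Let $\theta$ and $g(p)$ be the resulting vectors of thresholds and loads, and define $N$ by $N(p,1)=g(p)-A\theta$. Then $y(p,1)=w-\theta$, where $w$ solves (4.1) on all $n$ nodes with zero boundary values.

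Suppose that $y(p,1)$ vanishes at all sensors. Then every block has zero boundary values, and the equation at the next sensor shows that its last node vanishes. So the function $\eta$ of every block is zero. Conversely, if all these functions are zero, the trajectories from $0$ to $0$ can be concatenated, and $y(p,1)$ vanishes at all sensors.

Thus the sum of $|y_i(p,1)|$ over the sensors has at least $V^q$ isolated zeros. Surround $V^q$ of them by small disjoint balls whose boundaries contain no zero. Let $c$ be a multiple of the indicator vector of the sensors, so large that $\rho(p,1)>1$ on these boundaries. Then $\Omega$ has at least $V^q$ components, and Lemma 2.2 applies.

Finally, $q\ge m/4$, and $r=1$ satisfies (4.4) when $n\ge13m$. The largest admissible $r$ is $(1-o(1))\log_3(n/(m-1))$ as $n/m\to\infty$. This gives the last two statements. ∎

**Example 4.1** Take $n=1622$ and $A,D$ as above. With two controls, no choice of data gives more than $3244$ local minimizers. With three controls, the case $r=4$ of Theorem 4.1 gives at least $3^{10}=59049$.

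## 5 The five-point Laplacian

In this section $m=3$, and the control constraints are

$$
u_1\ge-2u_3,\qquad u_2\ge-2u_3,\qquad u_1+u_2\le4u_3.\tag{5.1}
$$

Here $b=0$ and $B$ is nonsingular. The section $u_3=1$ is a triangle $\Pi$ containing $[-2,2]^2$.

Put $\varphi(s)=s+s^+$, so that $|s|\le|\varphi(s)|\le2|s|$. For $L\ge8$, consider the map $(a,b)\mapsto(a',b')$ given by

$$
a'=L\big(\varphi(a)+\varphi(b)-1\big),\qquad b'=L(a+b).\tag{5.2}
$$

Both components are convex and nondecreasing, which is compatible with (2.1) after a change of sign. Nevertheless the map folds the plane.

**Lemma 5.1** *Every $(a',b')\in[-2,2]^2$ has exactly two preimages under (5.2). Both lie in $[-2,2]^2$. One satisfies $|a-1|\le6/L$, and the other $|a+1|\le6/L$.*

**Proof:** The equations (5.2) are equivalent to

$$
a^++b^+=1+\frac{a'-b'}L,\qquad(-a)^++(-b)^+=1+\frac{a'-2b'}L.
$$

Both right-hand sides are within $6/L<1$ of $1$. So one of $a,b$ equals the first, and the other equals minus the second. ∎

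We realize the iterates of (5.2) by circuits of the following kind.

**Definition 5.1** *A circuit with gain $L\ge1$ consists of sites, each with a level in $\{0,\dots,K\}$, and links. Each link $e$ has a site as its tail. It either has a head, which is a site of the next level, or has no head and is called an output. Each site is the head of at most two links.*

*A link carries a function $\varphi_e$, which is $\varphi$ or $s\mapsto\beta_es$ with $0<\beta_e\le1$. Outputs carry $\varphi$. Each site $v$ has an affine load $h_v(p)$, $p\in R^2$, and the value*

$$
\chi_v(p)=h_v(p)+L\sum_{e:\ \mathrm{head}(e)=v}\varphi_e\big(\chi_{\mathrm{tail}(e)}(p)\big).
$$

*The graph of the circuit has the sites and links as vertices, each link being adjacent to its tail and its head.*

**Lemma 5.2** *Let a graph of maximum degree at most four contain the graph of a circuit as an induced subgraph. Let $A$ be $4I$ minus its adjacency matrix, and suppose that $A$ is positive definite. For rational data and $0<\delta\le1$, one can compute in polynomial time a positive diagonal $D$, a matrix $N$ and numbers $c_e>0$ such that*

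$$
\Big|\,c_e|y_e(p,1)|-|\varphi(\chi_{\mathrm{tail}(e)}(p))|\,\Big|\le\delta
$$

*for all outputs $e$ and all $p\in\Pi$.*

**Proof:** Call the vertices outside the circuit *idle*. Give each link the level of its tail and each idle vertex the level $K+1$. Write $t(j)$ for the level of vertex $j$. Let $\bar h\ge1$ bound all $|h_v|$ on $\Pi$, and put

$$
\Lambda=(16L)^{2K+2},\qquad\varepsilon=\frac{\delta}{512L\Lambda^2\bar h}.
$$

Define $D$ by

$$
4+D_{jj}=\begin{cases}1/(8L\varepsilon)&\text{at sites},\\ 8&\text{at links carrying }\varphi,\\ 8/\beta_j&\text{at the other links},\\ \varepsilon^{-K-2}&\text{at idle vertices}.\end{cases}
$$

Put $g_v(p)=\varepsilon^{t(v)-1}h_v(p)/(8L)$ at sites, and $g_j=0$ elsewhere. Let $x$ be the unique solution of the strongly monotone equation

$$
Ax+D\hat x=g(p),
$$

where $\hat x_j=\min(x_j,0)$ at links carrying $\varphi$, and $\hat x_j=x_j$ elsewhere.

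Let $s_j$ be the sum of $x$ over the neighbors of $j$. The equation says that $x_v=8L\varepsilon(g_v+s_v)$ at sites, $x_e=\varphi_e(s_e)/8$ at links, and $x_j=\varepsilon^{K+2}s_j$ at idle vertices. In the variables $\xi_j=\varepsilon^{-t(j)}x_j$ it becomes

$$
\xi_v=h_v+8L\sum_{\mathrm{head}(e)=v}\xi_e+r_v,\qquad
\xi_e=\tfrac18\varphi_e(\xi_{\mathrm{tail}(e)})+r_e,\qquad
\xi_j=r_j,\tag{5.3}
$$

respectively, with $\|r\|_\infty\le32L\varepsilon\|\xi\|_\infty$. Indeed, the omitted neighbors of a site have at least its level, and its equation contains the factor $8L\varepsilon$. The omitted neighbors of a link have a higher level than the link. At an idle vertex a factor $\varepsilon$ remains after scaling.

For $r=0$, the solution $\xi^0$ of (5.3) has $\xi_v^0=\chi_v$ and $\xi_e^0=\varphi_e(\chi_{\mathrm{tail}(e)})/8$. The system is triangular with $2K+2$ stages, and each stage has Lipschitz constant at most $16L$. Hence, for $p\in\Pi$,

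$$
\|\xi^0\|_\infty\le\Lambda\bar h,\qquad\|\xi-\xi^0\|_\infty\le32L\varepsilon\Lambda\|\xi\|_\infty.
$$

By the choice of $\varepsilon$, we get $\|\xi\|_\infty\le2\Lambda\bar h$ and $\|\xi-\xi^0\|_\infty\le\delta/8$.

Let $\theta_j=0$ at links carrying $\varphi$, and $\theta_j=2\Lambda\bar h$ elsewhere. Since $\|x\|_\infty\le\|\xi\|_\infty$, the vector $y=\theta-x$ satisfies $y^+=\theta-\hat x$. So it solves the state equation with

$$
N(p,1)=(A+D)\theta-g(p).
$$

Take $c_e=8\varepsilon^{-t(e)}$. All the numbers used have polynomial length. ∎

**Theorem 5.1** *Consider (1.1) with $m=3$ and the constraints (5.1). Let $k\ge1$.*

1. *Let $A$ be the five-point Laplacian on a $(2k+5)\times(2k+5)$ grid. For any $H,M,\alpha$, there are $D,N,y_d,u_d$ that give at least $2^k$ local minimizers.*
2. *The same holds for a Stieltjes matrix $A$ of order $6k+4$ with at most five nonzero entries in each row.*
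3. *For five-point Laplacians on square grids, with $H=I$, $M=I$ and $\alpha=1$, it is coNP-complete to decide whether the origin is a local minimizer. It is NP-hard to compute any local minimizer.*

**Proof:** Let $(a_t,b_t)$, $0\le t\le k$, be the iterates of (5.2) from $(a_0,b_0)=p$.

*Statement 1.* Take $L=8$. As sites, take the pairs $[i,j]$ with $0\le i,j\le k+1$ and level $t=i+j-k-1\in\{0,\dots,k\}$. A site has type $a$ if $j\equiv k+1\pmod2$, and type $b$ otherwise. Sites of level zero have load $p_1$ or $p_2$ according to type.

A site $[i,j]$ of positive level receives links from $[i-1,j]$ and $[i,j-1]$, which have opposite types. For type $a$, both links carry $\varphi$ and the load is $-L$. For type $b$, both carry the identity and the load is zero. By induction, every site of level $t$ has the value $a_t$ or $b_t$ according to its type. Attach an output to $[k,k+1]$ pointing east, and one to $[k+1,k]$ pointing north.

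Place the site $[i,j]$ at the grid point $(2i,2j)$, and each link at the adjacent grid point in its direction. This embeds the circuit as an induced subgraph of the grid $\{0,\dots,2k+4\}^2$.

Apply Lemma 5.2 with $\delta=1/25$, and put $\rho=4\sum_ec_e|y_e|$, the sum being over the outputs. On $\Pi$, the function $\rho(p,1)$ differs by less than $1/2$ from

$$
\rho_0(p)=4|\varphi(a_k)|+4|\varphi(b_k)|.
$$

For $p\in\Omega$ we thus have $|a_k|,|b_k|<3/8$. By Lemma 5.1 and backward induction, $a_t$ is within $6/L$ of a sign $\sigma_t\in\{-1,1\}$ for every $t<k$. The vector $\sigma$ is constant on each component of $\Omega$.

Conversely, Lemma 5.1 shows that each $\sigma\in\{-1,1\}^k$ arises from a point $p\in[-2,2]^2$ with $a_k=b_k=0$. This point belongs to $\Omega$. So $\Omega$ has at least $2^k$ components, and Lemma 2.2 applies.

*Statement 2.* Use just one site of each type at each level, with the same rules. There are $2k+2$ sites and $4k+2$ links. The graph is connected, has maximum degree at most four, and is not 4-regular, so $A$ is positive definite. The preceding argument is unchanged.

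*Statement 3.* We reduce from PARTITION [9]: given positive integers $w_0,\dots,w_{k-1}$, decide whether $\sum_tw_t\sigma_t=0$ for some signs $\sigma_t$. Take $L=600\sum_tw_t$ in the circuit of Statement 1. The site $[t,k+1]$ has the value $a_t$.

For $0\le t<k$, add a site $[t,k+2]$ of level $t+1$ with zero load. It receives a linear link with $\beta=w_t/L$ from $[t,k+1]$. If $t\ge1$, it also receives one with $\beta=1/L$ from $[t-1,k+2]$. The last of these sites has the value $W=\sum_{t<k}w_ta_t$. Attach a third output to it, pointing east. The graph is still an induced subgraph of the same grid.

Define $\rho$ as before. It differs on $\Pi$ by at most $12/25$ from

$$
\rho_0=4|\varphi(a_k)|+4|\varphi(b_k)|+4|\varphi(W)|.
$$

Whenever $(a_k,b_k)\in[-2,2]^2$, Lemma 5.1 gives

$$
\Big|W-\sum_tw_t\sigma_t\Big|\le\frac1{100}.
$$

If $p\in\Omega$, then $|a_k|,|b_k|,|W|<3/8$, so the integer $\sum_tw_t\sigma_t$ is zero. Conversely, if $\sum_tw_t\sigma_t=0$, the point $p$ with signs $\sigma$ and $a_k=b_k=0$ has $\rho_0\le8/100$, and so lies in $\Omega$.

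By Lemma 2.2, the origin is the only local minimizer when no partition exists, and is not a local minimizer when one exists. This proves both hardness claims.

Finally, a feasible point fails to be a local minimizer exactly when it lies in some $\mathcal F_J$ without minimizing $f$ there. Given $J$, this can be checked in polynomial time, so the decision problem belongs to coNP. ∎

**Final Remark** For Stieltjes matrices, the worst-case number of local minimizers of (1.1) passes from at most linear to exponential between two and three controls. For tridiagonal matrices and any fixed $m\ge3$ it is $n^{\Theta(\log n)}$. By [4], our lower bounds also apply to the number of M-stationary points, and Theorem 5.1 shows that testing P-stationarity is coNP-complete with three controls. All the lower bounds are worst-case statements, and their data depend on the grid and have widely different magnitudes. In particular, we have not proved strong NP-hardness. We leave open whether Theorem 5.1 holds with constant $D$, and whether the exponent $\sqrt n$ is optimal on square grids. A polynomial-time algorithm for tridiagonal $A$ is not excluded, but it could not list all local minimizers, nor all the pieces of the parametric solution as in [3].
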